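\documentclass[conference,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}

\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Age-Minimal Offline Policy for Energy Harvesting Two-hop Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We revisit the offline problem, solved by Arafa and Ulukus, of minimizing the total {\it age of information} when an energy harvesting source reports to a destination through an energy harvesting relay. Batteries are unlimited, transmission delays are fixed, and a given number of updates must be delivered, one at a time, by a deadline. We give a short, self-contained proof of the complete solution: the explicit single-hop policy, and the reduction of two hops to one. A single summation by parts shows that the single-hop policy beats every other feasible policy, so no Lagrange multipliers or structural lemmas about the optimum are needed. We also point out that, in the published form of the reduction, the time origin must be shifted along with the other parameters; without this shift the resulting policy can be suboptimal.
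\end{abstract}

\section{Introduction}

A source keeps a destination informed about a physical process by sending it time-stamped updates over a relay. Each transmission uses one packet of harvested energy and takes a fixed time. The {\it age of information} \cite{kaul} is the current time minus the newest time stamp held by the destination. Knowing the energy arrival times in advance, one seeks the transmission times that minimize the integral of the age over a session.

Age minimization with harvested energy was studied for a single link in \cite{yates, bacinoglu}; reference \cite{bacinoglu} solves the offline problem with zero service time. Arafa and Ulukus \cite{au17} solve it with a fixed positive service time \cite[Theorems~1 and 2]{au17}, and reduce the two-hop problem to that case \cite[Theorem~3]{au17}.

The single-link problem is a separable convex program with ascending constraints, a class surveyed in \cite{akhil}. Without service time constraints, its solution is a least concave majorant, the taut string of \cite{veinott}. References \cite{padakandla, damico} also allow bounds on individual variables. They give general iterative algorithms, justified through Lagrange multipliers, from which the explicit policy of \cite{au17} would still have to be extracted.

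The closest works to this one are \cite{au17} and its journal version \cite{au19}, which contain the only proof of that policy that we know of. Most of their effort goes into the single link. Three lemmas on the shape of the optimum are derived from the KKT conditions. Two further lemmas and a corollary treat a relaxed problem. The relaxed solution is then repaired and compared, case by case, with a hypothetical better policy.

We replace these steps by one identity. It expresses the excess cost of any policy over a candidate as a sum of squares plus a linear term, to which an update contributes only if the candidate's spacing changes there. A run of back-to-back updates therefore contributes only at its two ends, where the sign can be read off the constraints. This disposes of the service time constraints, and the same identity also solves the relaxed problem and gives uniqueness.

The policy, the balancing algorithm, and the idea of transmitting just in time are all due to \cite{au17}. The identity is the usual first-order optimality test \cite[Sec.~4.2.3]{boyd} combined with Abel summation, as in the classical proof of Karamata's inequality. Combining cumulative constraints with bounds on increments, as in (\ref{eq_chain}) below, is also a known device \cite[Sec.~5]{akhil}. Our contribution is to show that these elementary tools give the whole solution directly, and to correct the treatment of the time origin in the two-hop reduction. No cited result is used in the proofs.

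\section{System Model and Problem Formulation}

We take the optimization problem of \cite{au17} as given. There are $N\geq1$ updates and a session $[0,T]$. The energy for update $i$ arrives at time $s_i\geq0$ at the source and at time $\bar{s}_i\geq0$ at the relay, and can be stored indefinitely. Update $i$ is generated and sent at time $t_i$, and needs $d>0$ time units to reach the relay. It is forwarded at time $\bar{t}_i$, and needs $\bar{d}>0$ more time units to reach the destination. Each update is delivered before the next is sent, and all are delivered by time $T$.

Let $U(t)$ be the generation time of the last update delivered by time $t$, with $U(t)=t_0\triangleq0$ before the first delivery. The age is $a(t)=t-U(t)$, and the total age is $A_T=\int_0^Ta(t)dt$. Integrating between consecutive deliveries shows that $2A_T$ is the objective of the following problem
\begin{align} \label{opt_main}
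\min_{{\bm t},\bar{\bm t}}\quad&\sum_{i=1}^N\left[\left(\bar{t}_i+\bar{d}-t_{i-1}\right)^2-\left(\bar{t}_i+\bar{d}-t_i\right)^2\right] \nonumber\\
&\qquad+\left(T-t_N\right)^2 \nonumber\\
\mbox{s.t.}\quad&t_i\geq s_i,~\bar{t}_i\geq\bar{s}_i,~t_i+d\leq\bar{t}_i,\quad1\leq i\leq N \nonumber\\
&\bar{t}_i+\bar{d}\leq t_{i+1},\quad1\leq i<N \nonumber\\
&\bar{t}_N+\bar{d}\leq T
\end{align}
As in \cite{au17}, we assume throughout that the problem being solved is feasible.

\section{The Single-User Channel} \label{sec_su}

With a direct link of delay $d$, the problem is, up to an additive constant,
\begin{align} \label{opt_su}
\min_{\bm t}\quad&F({\bm t})\triangleq\sum_{i=1}^N\left(t_i+d-t_{i-1}\right)^2+\left(T-t_N\right)^2 \nonumber\\
\mbox{s.t.}\quad&t_i\geq s_i,\quad1\leq i\leq N \nonumber\\
&t_i+d\leq t_{i+1},\quad1\leq i<N \nonumber\\
&t_N+d\leq T
\end{align}
We give every policy ${\bm t}\in\mathbb{R}^N$ the end points $t_0=s_0\triangleq0$ and $t_{N+1}=s_{N+1}\triangleq T-d$, and put
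\begin{align}
x_i\triangleq t_i-t_{i-1}+d,\quad1\leq i\leq N+1
\end{align}
These are the variables of \cite{au17}. They sum to $T+Nd$, and $F=\sum_ix_i^2$. Besides the energy constraints $t_i\geq s_i$, we have the service time constraints $x_i\geq2d$ for $2\leq i\leq N$, and $x_{N+1}\geq d$. Chaining the constraints shows that every feasible policy obeys
\begin{align} \label{eq_chain}
s_j+(N-j)d\leq t_N\leq T-d,\quad1\leq j\leq N
\end{align}

The following lemma is our only optimality argument.

\begin{lemma} \label{thm_test}
Let ${\bm t}^*$ belong to a set of policies, and suppose that
\begin{align} \label{eq_S}
S({\bm t})\triangleq\sum_{k=1}^N\left(x_k^*-x_{k+1}^*\right)\left(t_k-t_k^*\right)\geq0
\end{align}
for every ${\bm t}$ in the set. Then ${\bm t}^*$ is the unique minimizer of $F$ on that set.
\end{lemma}

\begin{Proof}
Put $h_k=t_k-t_k^*$, so that $x_i=x_i^*+h_i-h_{i-1}$ and $h_0=h_{N+1}=0$. Expanding the squares and summing by parts,
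\begin{align}
F({\bm t})-F({\bm t}^*)=\sum_{i=1}^{N+1}\left(h_i-h_{i-1}\right)^2+2S({\bm t})
\end{align}
The sum of squares is positive unless ${\bm t}={\bm t}^*$.
\end{Proof}

Next, we recall the Inter-Update Balancing algorithm of \cite{au17} in geometric form.

\begin{definition}[Balanced Policy]
Plot the points $(k,s_k)$, $0\leq k\leq N+1$. From $(0,0)$, draw the steepest chord to a later point, taking the farthest point in case of a tie. Repeat from there until $(N+1,T-d)$ is reached. Let $c_k$ be the height of the resulting polygon at $k$, and let $x_i^e\triangleq c_i-c_{i-1}+d$.
\end{definition}

The line through a steepest chord passes on or above all later points. Hence $c_k\geq s_k$ and $kc_1\geq s_k$ for all $k$, and each chord is at most as steep as the one before it. Since the slope changes only at plotted points, we have for $1\leq k\leq N$
\begin{align} \label{eq_concave}
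x_k^e\geq x_{k+1}^e,\quad\mbox{with equality unless }c_k=s_k
\end{align}
Thus, for ${\bm t}^*={\bm c}$, the energy constraints make every term of (\ref{eq_S}) nonnegative. By Lemma~\ref{thm_test}, ${\bm c}$ is the unique minimizer of $F$ under the energy constraints alone. Also, by (\ref{eq_chain}) no plotted point is higher than $T-d$, so $c_N\leq T-d$, i.e., $x_{N+1}^e\geq d$.

We now solve (\ref{opt_su}) in two cases, according to the first slope $c_1$.

\subsection{$c_1<d$}

Here the updates are sent back to back, starting at time
\begin{align} \label{eq_b}
b\triangleq\max\left\{\frac{T-Nd}{2},~\max_{1\leq j\leq N}\left\{s_j-(j-1)d\right\}\right\}
\end{align}

\begin{theorem} \label{thm_small}
If $c_1<d$, the unique solution of problem (\ref{opt_su}) is $t_k^*=b+(k-1)d$, $1\leq k\leq N$. Equivalently,
\begin{align} \label{eq_btb}
&x_1^*=b+d,\qquad x_i^*=2d,\quad2\leq i\leq N \nonumber\\
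&x_{N+1}^*=T-(N-2)d-x_1^*
\end{align}
\end{theorem}

\begin{Proof}
From $s_j\leq jc_1$ and $c_1<d$ we get $s_j-(j-1)d\leq c_1$ for $1\leq j\leq N$, and $T-Nd=s_{N+1}-(N-1)d\leq2c_1$. Hence
\begin{align} \label{eq_squeeze}
s_1\leq b\leq c_1<d
\end{align}
The energy constraints hold by (\ref{eq_b}). By (\ref{eq_chain}), $T-Nd$ is at least each $s_j-(j-1)d$, and in particular is nonnegative. So $b\leq T-Nd$, which is the deadline constraint, and ${\bm t}^*$ is feasible.

Only $k=1$ and $k=N$ contribute to (\ref{eq_S}), which becomes (also when $N=1$)
\begin{align}
S({\bm t})=\;&(d-b)\left(t_N-t_1-(N-1)d\right) \nonumber\\
&+\left(2b-(T-Nd)\right)\left(t_N-t_N^*\right)
\end{align}
Let ${\bm t}$ be feasible. The first product is nonnegative by (\ref{eq_squeeze}) and the service time constraints. The second vanishes unless $2b>T-Nd$. In that case $t_N^*=s_j+(N-j)d$ for some $j$ by (\ref{eq_b}), so $t_N\geq t_N^*$ by (\ref{eq_chain}). Lemma~\ref{thm_test} applies.
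\end{Proof}

\subsection{$c_1\geq d$}

Here we follow the balanced policy for as long as the service time permits, and send the remaining updates back to back. Let $m$ be the largest index in $\{1,\dots,N\}$ such that $x_i^e\geq2d$ for all $2\leq i\leq m$; this defines $m$ for any value of $c_1$.

\begin{theorem} \label{thm_large}
If $c_1\geq d$, the unique solution of problem (\ref{opt_su}) is $t_k^*=c_k$ for $k\leq m$, and $t_k^*=c_m+(k-m)d$ for $m<k\leq N$. Equivalently,
\begin{align} \label{eq_bal}
&x_i^*=x_i^e,\quad i\leq m;\qquad x_i^*=2d,\quad m<i\leq N \nonumber\\
&x_{N+1}^*=T+Nd-\sum_{i=1}^Nx_i^*
\end{align}
\end{theorem}

\begin{Proof}
If $m=N$, then ${\bm t}^*={\bm c}$ is feasible, and we have seen that it is the unique minimizer on a larger set.

Let $m<N$. Then $x_m^e\geq2d>x_{m+1}^e$, where for $m=1$ we use $c_1\geq d$. By (\ref{eq_concave}), $c_m=s_m$, so
\begin{align} \label{eq_ends}
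t_m^*=s_m,\qquad t_N^*=s_m+(N-m)d
\end{align}
From index $m$ to index $N$, ${\bm t}^*$ rises by $d$ per step and ${\bm c}$ rises by less. Hence $t_k^*\geq c_k\geq s_k$ for all $k$, and $x_{N+1}^*\leq x_{N+1}^e<2d$. The deadline is met by (\ref{eq_chain}) and (\ref{eq_ends}), so ${\bm t}^*$ is feasible.

The sequence ${\bm x}^*=(x_1^e,\dots,x_m^e,2d,\dots,2d,x_{N+1}^*)$ is thus non-increasing. By (\ref{eq_concave}) and (\ref{eq_ends}), it drops only at indices $k$ with $t_k^*=s_k$, and at $k=N$. Every feasible ${\bm t}$ has $t_k\geq t_k^*$ at these indices, by the energy constraints and by (\ref{eq_chain}), respectively. So every term of (\ref{eq_S}) is nonnegative, and Lemma~\ref{thm_test} applies.
\end{Proof}

This solves problem (\ref{opt_su}). Reference \cite{au17} divides the cases differently, and we recover its statement as follows.

\begin{corollary}[Theorems 1 and 2 of \cite{au17}] \label{thm_orig}
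The balanced policy is infeasible exactly when $m<N$, and its first violation is then at index $n_0=m+1\leq N$. The unique solution of problem (\ref{opt_su}) is (\ref{eq_btb}) if $T<(N+1)d$, or if $n_0=2$ and $x_1^e>s_1+d$. In all other cases it is (\ref{eq_bal}).
\end{corollary}

\begin{Proof}
The first claim holds because $x_{N+1}^e\geq d$. If $T<(N+1)d$, then (\ref{eq_chain}) and $s_{N+1}=T-d$ give $s_k<kd$ for $1\leq k\leq N+1$, so $c_1<d$. If $n_0=2$ and $c_1>s_1$, then $x_1^e=x_2^e<2d$ by (\ref{eq_concave}), so again $c_1<d$. Theorem~\ref{thm_small} covers both cases.

In the other cases, Theorem~\ref{thm_large} applies unless $c_1<d$. If $c_1<d$, then $m=1$, so either $N=1$, or $n_0=2$ and $c_1=s_1$. In the former case $b=\max\{s_1,(T-d)/2\}=c_1$, and in the latter $b=c_1$ by (\ref{eq_squeeze}). Thus (\ref{eq_bal}) coincides with the solution (\ref{eq_btb}).
\end{Proof}

\section{Two-Hop Network:\\Reduction to a Single Hop}

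We now return to problem (\ref{opt_main}). The argument is the just-in-time step of \cite{au17}, applied to the age curve itself instead of the derivatives of its area.

\begin{theorem}[Theorem 3 of \cite{au17}, with the origin specified] \label{thm_2hop}
Let ${\bm t}^*$ solve problem (\ref{opt_su}) with arrival times $\max\{s_i,\bar{s}_i-d\}$, delay $D\triangleq d+\bar{d}$, and deadline $T$. Then the source times $t_i^*$ and the relay times $\bar{t}_i^*=t_i^*+d$ solve problem (\ref{opt_main}).

Equivalently, $\bar{\bm t}^*$ is the solution of problem (\ref{opt_su}) with arrival times $\max\{\bar{s}_i,s_i+d\}$, delay $d+\bar{d}$, deadline $T+d$, and initial time stamp $t_0=d$.
\end{theorem}

\begin{Proof}
In a feasible policy for (\ref{opt_main}), postpone each $t_i$, $1\leq i\leq N$, to $\bar{t}_i-d$. All constraints still hold. The delivery times are unchanged and no time stamp decreases, so $a(t)$ does not increase at any $t$. We may therefore impose $\bar{t}_i=t_i+d$. The constraints become $t_i\geq\max\{s_i,\bar{s}_i-d\}$ for all $i$, $t_i+D\leq t_{i+1}$ for $i<N$, and $t_N+D\leq T$. The objective becomes
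\begin{align}
\sum_{i=1}^N\left(t_i+D-t_{i-1}\right)^2+\left(T-t_N\right)^2-ND^2
\end{align}
Up to a constant, this is the first instance of (\ref{opt_su}) in the statement. Adding $d$ to every time, including $t_0$, gives the second.
\end{Proof}

The statement in \cite{au17} lists the three replacements of the second form but does not mention $t_0$. The substitution in its proof is valid with $t_0$ shifted to $d$, whereas its numerical examples keep $t_0=0$. Under the latter reading the statement is false. For example, take $N=1$, $s_1=\bar{s}_1=0$, $d=\bar{d}=1$, and $T=10$. The optimum is $t_1=4$, $\bar{t}_1=5$. The unshifted problem minimizes $(\tau+2)^2+(11-\tau)^2$ and returns $\tau=4.5$, which is neither of these times. That reading is instead correct for the initial age $a(0)=d$: apply the proof above with $t_0=-d$.

\section{Numerical Results}

We illustrate the two cases on data from \cite{au17}, with $d=1$ and $\bar{d}=2$, so that $D=3$.

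Let ${\bm s}=[2,6,7,11,13]$, $\bar{\bm s}=[1,4,9,10,15]$, and $T=19$. The first form of Theorem~\ref{thm_2hop} gives the arrival times $[2,6,8,11,14]$, for which ${\bm x}^e=[6,6,\frac{17}{3},\frac{17}{3},\frac{17}{3},5]$. Here $c_1=D$ and $m=2$, so Theorem~\ref{thm_large} gives ${\bm t}^*=[3,6,9,12,15]$, with $A_T=75.5$. The unshifted computation in \cite{au17} corresponds to the source times $[2.5,6,9,12,15]$, with $A_T=75.75$.

Now let ${\bm s}=[0,4,4,9,13]$, $\bar{\bm s}=[1,3,6,10,12]$, and $T=18$. The combined arrival times are $[0,4,5,9,13]$, and $c_1=2.6<D$. Theorem~\ref{thm_small} gives $b=1.5$ and ${\bm t}^*=[1.5,4.5,7.5,10.5,13.5]$, with $A_T=69.75$.

\section{Conclusions}

We gave a short proof of the offline policy of Arafa and Ulukus for problem (\ref{opt_main}). On a single link, one summation by parts reduces optimality to a sign check at the updates where the spacing changes. The two-hop problem reduces to a single link because postponing an update until the relay is ready can only make it fresher. Measured in source time, this reduction leaves both the origin and the deadline unchanged.

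\end{document}
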